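# When completeness of logic programs requires the cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cut can destroy completeness of a Prolog program. This paper shows that it can also be indispensable for completeness. We ask which specifications have a program that is declaratively correct, is complete under Prolog's search for all atomic queries for a given predicate, and terminates for a prescribed set of such queries. For definite clause programs over a finite alphabet of function symbols that includes the list constructors, we give exact answers, with and without the cut. Cuts that are not nested add nothing to cut-free programs, and two nested cuts give the full power of the language. For instance, no program without nested cuts both enumerates the multiplication table (in unary or binary) correctly and terminates when asked for all values of 3·3.

## 1 Introduction

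A logic program is meant to define a relation, and ideally it can be used in every direction. It should generate the whole relation when called with variables, and it should terminate when called with sufficiently instantiated arguments. Under depth-first search these two wishes are hard to reconcile. Programmers often resort to the cut, or to tests like `var/1`. This paper determines when they have to.

Our setting is that of Drabent [Dra17]. There a computation is represented by a pruned LD-tree, the part of the LD-tree that Prolog actually visits. The tree is complete if it produces all the answers required by a specification. Drabent gives a sufficient condition for completeness of finite pruned trees, and so a way of showing that the cuts in a given program do no harm. We ask the opposite question: *for which specifications does every complete and terminating program contain a cut?* Completeness is required here for all atomic queries for a given predicate, including the most general one. Termination (finiteness of the pruned tree) is required for an arbitrary prescribed set of them.

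The answer depends on nesting. Informally, cuts are nested when a procedure called to the left of a cut may itself execute a cut. For a finite alphabet of function symbols containing the list constructors, and for declaratively correct programs, we prove the following.

- Programs without nested cuts meet exactly the same requirements as cut-free programs. These requirements are characterized by a condition on the order in which the specified answers can be listed (Theorem 5.2).
- With nested cuts only the evident computability conditions remain, and two occurrences of the cut always suffice (Theorem 5.3).
- Let the specification be exact and be a regular tree language that omits some function symbol. Let termination be required for the ground queries. Then one can decide in polynomial time whether the cut is needed (Theorem 5.5). It is not needed for lists of bits. It is needed for pairs of numerals, lists of numerals and binary trees.

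The negative results apply to all programs, whatever auxiliary predicates they use. One consequence concerns the standard append program, which has answers whose arguments are not lists [Dra17]. This is unavoidable. Without nested cuts, a program that generates exactly the concatenations of lists cannot terminate for $app([\,],[\,],Z)$.

The closest earlier work on the conflict is that of Kiselyov, Byrd, Friedman and Shan [KBFS08]. They construct pure programs for unary and binary arithmetic that terminate whenever the arguments share no variables. They also report that plain depth-first search enumerates only a part of some infinite solution sets. Example 6.2 shows that, for multiplication, no pure program can avoid this. Neumerkel and Kral [NK02] point out that a query needing infinitely many answers cannot terminate. That obstacle is independent of the search rule, whereas ours affects queries with a single answer. Hermenegildo, Morales and López-García [HML24] remark informally that depth-first search may call for impure features in programs used in several modes. We know of no earlier characterization of when it does.

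Classical expressiveness results [Tär77, Bez93] show that pure programs compute all computable functions. They do not require the same program to serve as a depth-first generator. Andrews [And03] studies how the cut breaks the connection between a query and its instances. Lemma 3.4 below gives a connection that survives when cuts are not nested.

Several of our tools are borrowed. Nesting depth is a variant of the cut-stratification of Kriener and King [KK11]. Transferring infinite derivations between queries is common in non-termination analysis [PM06]. Testing unifiability by double negation, and building terms from ground codes, are known Prolog techniques [SS94]. Approximating the leftmost infinite branch of a tree from the left is standard in computability theory [Nie09].

The paper is organized as follows. Section 2 fixes the notation. Section 3 recalls pruned LD-trees and compares the trees for a query and for its instance. Section 4 states the problem and derives a simple necessary condition. Section 5 presents the characterizations, and Section 6 applies the results to examples. The proofs omitted from Section 5 are in the Appendix.

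## 2 Preliminaries

We use the standard notions of logic programming [Apt97]. A *program* is a finite sequence of definite clauses whose bodies may contain the cut, written !. There are no other built-ins, and unification includes the occur check. Declaratively ! is true, and $\mathcal M_P$ denotes the least Herbrand model of $P$.

The alphabet of function symbols is finite and contains $[\,]$ and the list constructor. Predicate symbols are unrestricted. A *$p$-atom* is an atom with predicate symbol $p$. We write $ground(A)$ for the set of ground instances of an atom $A$, and $ground(F)$ for the union of these sets over $A\in F$. Atoms $A,B$ are *compatible* if $ground(A)\cap ground(B)\neq\emptyset$, that is, if they unify after renaming apart. Their most general common instance is then denoted by $A\wedge B$.

For a fixed program, $T_Q$ is the LD-tree for an atomic query $Q$. In this tree a selected ! is simply removed. We identify a node with its *address*, the sequence of the numbers of the clauses applied on the way to it (with 0 for removing a !). So trees for different queries may share nodes. For a node $u$ of $T_Q$, let $Q_u$ be $Q$ instantiated by the mgu's on the path to $u$. If $u$ is a success leaf then $Q_u$ is its *answer*.

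Each node counts as its own ancestor and descendant. A node $u$ is *left of* $v$ if the addresses differ at some position where both are defined, and at the first such position $u$ has the smaller number. It *precedes* $v$ if it is left of $v$ or is a proper ancestor of $v$. This is the preorder of the tree.

We use the lifting lemma [Apt97] in the following form.

**Lemma 2.1 (lifting).** *Let $Q$ be an instance of an atom $G$. An address $u$ is a node of $T_Q$ iff it is a node of $T_G$ and $G_u$ is compatible with $Q$. In this case $ground(Q_u)=ground(Q)\cap ground(G_u)$, and the queries at $u$ in the two trees have the same sequence of predicate symbols.*

Indeed, a derivation for $G$ with address $u$ solves a system of term equations determined by $u$. Starting from $Q$ amounts to adding the equation $G=Q$, with $Q$ renamed apart.

We abbreviate "computably enumerable" to "c.e.".

## 3 Pruning and instantiation

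This section recalls the semantics of the cut. It then shows that cuts which are not nested behave well under instantiation of the initial query.

### 3.1 Pruned LD-trees

A node $e$ is *executing* if its query begins with !. Its *introducing node* is the proper ancestor at which the clause containing this occurrence of ! was applied. The node $e$ *prunes* those descendants of its introducing node that are right of $e$. These notions depend only on addresses. The next definition is that of [Dra17, Section 3.2], restated node by node.

**Definition 3.1.** Let $T$ be an LD-tree with root $v_0$. Let $v_{i+1}$ be the first node after $v_i$ in preorder that is not pruned by any of $v_0,\ldots,v_i$, if there is such a node. The nodes $v_0,v_1,\ldots$ are called **visited**. They form the **pruned LD-tree** $pruned(T)$.

The tree $pruned(T_Q)$ is **complete** w.r.t. a set $S$ of ground atoms if every atom of $S\cap ground(Q)$ is an instance of one of its answers. The query $Q$ **terminates** if $pruned(T_Q)$ is finite.

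The sequence $v_0,v_1,\ldots$ is computable from the program and the query. Note that $pruned(T)$ may be smaller than $T$ even for a cut-free program, because the search never returns from an infinite branch.

**Lemma 3.2.**

(a) *No visited node is pruned by a visited node.*

(b) *Let $v$ be a node that is not visited. If $pruned(T)$ is finite, or $v$ precedes a visited node, then $v$ is pruned by a visited node.*

(c) *Ancestors of visited nodes are visited. If $pruned(T)$ is infinite then it has an infinite branch, and each node of this branch is an ancestor of all but finitely many visited nodes.*

*Proof.* Part (a) holds because a node precedes the nodes that it prunes.

In (b), only finitely many visited nodes precede $v$. Let $v_i$ be the last of them. If none of $v_0,\ldots,v_i$ pruned $v$, then $v_{i+1}$ would exist and would equal or precede $v$, which is impossible.

For (c), an unvisited ancestor of a visited node $v$ would be pruned by a visited node, by (b). Then so would $v$, contrary to (a). An infinite branch now exists by König's lemma. Let $w$ be a node of it. Only finitely many nodes are visited before $w$. A node right of $w$ is preceded by the whole branch, so it is not visited. ∎

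### 3.2 Nested cuts

**Definition 3.3.** A program has **depth** at most $d$ if its predicate symbols can be given levels in $\{0,\ldots,d\}$ so that in every clause:

- no predicate of the body has a higher level than the head;
- if the body contains !, then the level of the head is positive and exceeds the level of every predicate occurring to the left of some !.

A program of depth at most 1 is called **flat**, or *without nested cuts*.

The programs of depth 0 are the cut-free ones. A flat program may contain any number of cuts, also in recursive procedures, provided that the calls to the left of a cut use only cut-free procedures. So it can express negation as failure of cut-free goals, and conditionals with cut-free conditions.

**Lemma 3.4.** *Let the program be flat, and let $Q$ be a terminating instance of an atom $G$. If a node of $T_Q$ is visited in $T_G$, then it is visited in $T_Q$.*

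*Proof.* Assume that a node $v$ of $T_Q$ is visited in $T_G$ but not in $T_Q$. By Lemma 3.2(b), some executing node $e$ of $T_Q$ prunes $v$. By Lemma 2.1, $e$ is also a node of $T_G$, and it prunes $v$ there. From now on we work in $T_G$.

By Lemma 3.2(a), $e$ is not visited. It precedes $v$, so by Lemma 3.2(b) it is pruned by a visited node $e'$. Let $u$ and $u'$ be the introducing nodes of $e$ and $e'$. Both are proper ancestors of $e$.

Consider a node strictly between $u$ and $e$. Its selected atom originates from the part of the clause applied at $u$ that lies to the left of the cut selected at $e$. So this atom is ! or has a predicate of level 0. No clause for a predicate of level 0 contains a cut. Hence such a node is not an introducing node, and therefore $u'$ is an ancestor of $u$.

Thus $v$ is a descendant of $u'$. Moreover $v$ is right of $e$, which is right of $e'$. So $e'$ prunes $v$, contrary to Lemma 3.2(a). ∎

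The lemma fails at depth 2. Consider the following program, where `fail` has no clauses.

```prolog
q(X) :- r(X), !, fail.        r(a) :- !, fail.
q(X).                         r(X).
```

The success leaf given by the fact `q(X)` is visited for the query $q(X)$, and pruned for $q(b)$.

## 4 Completeness together with termination

From now on $p$ is a fixed predicate symbol of arity $k$, and $G=p(X_1,\ldots,X_k)$ is the most general $p$-atom. As in [Dra17], we allow separate specifications for completeness and for correctness.

**Definition 4.1.** A **task** is a triple $(S_{compl},S_{corr},term)$. Here $S_{compl}\subseteq S_{corr}$ are sets of ground $p$-atoms, and $term$ is a set of $p$-atoms. A program $P$ **solves** the task if

1. every $p$-atom of $\mathcal M_P$ is in $S_{corr}$,
2. $pruned(T_Q)$ is complete w.r.t. $S_{compl}$ for every $p$-atom $Q$, and
3. every $Q\in term$ terminates.

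A $p$-atom $A$ is **admissible** if $ground(A)\subseteq S_{corr}$.

Condition 1 is declarative, so a solution may not use the cut to suppress wrong answers for $p$. Nothing is required of auxiliary predicates.

The obstacle for flat programs is easy to describe. If $G$ needs infinitely many answers, then the search for $G$ descends along one infinite branch. The bindings made on this branch are never undone, so they are shared by almost all the answers. On the other hand, a terminating query must sooner or later conflict with these bindings.

**Definition 4.2.** A $p$-atom $B$ is a **trap** if $S_{compl}\subseteq ground(B)\cup ground(F)$ for some finite set $F$ of admissible atoms.

A program is a **generator** if $pruned(T_G)$ is complete w.r.t. $S_{compl}$ and all its answers are admissible.

Every solution of a task is a generator. A generator need not satisfy condition 1, so the next two results also apply to programs with red cuts.

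**Proposition 4.3 (traps).** *Assume that $S_{compl}\not\subseteq ground(F)$ for every finite set $F$ of admissible atoms. For each flat generator there are traps $B_0,B_1,\ldots$, each an instance of the previous one, such that every terminating $p$-atom is incompatible with some $B_n$.*

*Proof.* By the assumption, $pruned(T_G)$ is infinite. Let $w_0,w_1,\ldots$ be its infinite branch, and put $B_n=G_{w_n}$. By Lemma 3.2(c), all but finitely many visited success leaves are descendants of $w_n$, and their answers are instances of $B_n$. Taking the remaining answers as $F$ shows that $B_n$ is a trap.

If $Q$ terminates, then some $w_n$ is not visited in $T_Q$. By Lemma 3.4, $w_n$ is not a node of $T_Q$. By Lemma 2.1, $B_n$ is incompatible with $Q$. ∎

The following consequence is convenient in applications.

**Corollary 4.4 (three corners).** *Let $k\geq2$, and let $a,b$ be ground terms. Assume that for every finite set $F$ of admissible atoms there are ground terms $a',b'$ such that $S_{compl}\setminus ground(F)$ contains atoms of the forms*
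$$p(a,b',\ldots),\qquad p(a',b',\ldots),\qquad p(a',b,\ldots).$$
*Then the query $p(a,b,X_3,\ldots,X_k)$ does not terminate for any flat generator.*

*Proof.* The assumption of Proposition 4.3 holds, so it suffices to show that the query is compatible with every trap $B=p(t_1,\ldots,t_k)$. Such a trap has instances $B\sigma_1,B\sigma_2,B\sigma_3$ of the three displayed forms.

As $t_2\sigma_1=t_2\sigma_2$, the substitutions $\sigma_1,\sigma_2$ agree on the variables of $t_2$. Similarly $\sigma_2,\sigma_3$ agree on the variables of $t_1$. So $\sigma_1,\sigma_3$ agree on the variables common to $t_1$ and $t_2$. Let $\sigma$ act as $\sigma_1$ on the variables of $t_1$, and as $\sigma_3$ elsewhere. Then $t_1\sigma=a$ and $t_2\sigma=b$. ∎

## 5 Solving tasks with and without the cut

This section characterizes the solvable tasks. Traps alone do not give a characterization, even for decidable specifications (Example 6.4). The reason is that an observer of the search for $G$ cannot tell when it has entered the infinite branch. The observer does know, however, the finitely many nodes at a given depth and the order in which the search can pass through them. The next definition expresses this knowledge without mentioning programs.

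**Definition 5.1.** A **listing** for a task is a computable sequence $A_0,A_1,\ldots$ in which each $A_n$ is an admissible atom or a blank, and such that every atom of $S_{compl}$ is an instance of some $A_n$.

An **itinerary** of the listing is a finite sequence $C_1,\ldots,C_r$ of $p$-atoms, some of them *marked*, such that

- each marked atom is admissible, and
- there is a nondecreasing map $i$ from $\{\,n\mid A_n\text{ is not blank}\,\}$ to $\{1,\ldots,r\}$ such that $A_n$ is an instance of $C_{i(n)}$.

The itinerary **avoids** a $p$-atom $Q$ if none of its unmarked atoms is compatible with $Q$.

Informally, the listing first produces instances of $C_1$, then instances of $C_2$, and so on. It may skip entries and it may stay at an entry forever, but it never goes back.

**Theorem 5.2 (without nested cuts).** *For any task the following are equivalent.*

(i) *The task is solved by a cut-free program.*

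(ii) *Some flat program satisfies conditions 1 and 3 of Definition 4.1, and satisfies condition 2 for the single query $G$.*

(iii) *There are a listing and a c.e. set of its itineraries such that each $Q\in term$ is avoided by some itinerary from the set.*

In particular, every task solved by a flat program is solved by a cut-free one. With nested cuts the order of the listing no longer matters.

**Theorem 5.3 (with the cut).** *For any task the following are equivalent.*

(i) *The task is solved by a program of depth at most 2 that contains two occurrences of !.*

(ii) *The task is solved by some program.*

(iii) *There is a listing, and there is a c.e. set $W$ of pairs $(Q,F)$ such that*

- *in each pair, $Q$ is a $p$-atom, $F$ is a finite set of admissible atoms, and $S_{compl}\cap ground(Q)\subseteq ground(F)$;*
- *each $Q\in term$ is the first component of some pair.*

Condition (iii) only says that the required answers can be enumerated, and that a finite sufficient set of answers can be computed for each query in $term$. Any effective query answering method needs this much.

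For a set $S$ of ground $p$-atoms, the **generate-and-test task** for $S$ is $(S,S,ground(G))$. If $S$ is decidable, then this task is solvable by Theorem 5.3, with $F=S\cap\{Q\}$ for each ground $Q$. For regular $S$ we can say explicitly when the cut is needed. We regard atoms as trees with root symbol $p$. See [CDG+07] for tree automata.

**Definition 5.4.** A **path** is a finite or infinite sequence of pairs $(f,i)$, where $f$ is $p$ or a function symbol, and $i$ is one of its argument positions. An atom **follows** the path $(f_1,i_1)\cdots(f_n,i_n)$ if it has the symbol $f_j$ at position $i_1\cdots i_{j-1}$, for $j=1,\ldots,n$. The position $i_1\cdots i_n$ is the *end* of this path.

A finite path is **live** in $S$ if infinitely many different trees occur at its end in the atoms of $S$ that follow it.

**Theorem 5.5 (regular specifications).** *Let $S$ be a set of ground $p$-atoms accepted by a finite, possibly nondeterministic, tree automaton. Assume that some function symbol of the alphabet does not occur in $S$. The generate-and-test task for $S$ has a cut-free (equivalently, a flat) solution iff, of any two live paths, one is a prefix of the other. This condition is decidable in time polynomial in the size of the automaton.*

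The three theorems are proved in the Appendix.

**Additional comments.** Completeness for the most general query is essential to the negative results. They make no claim about programs that need to be complete only in selected modes, nor about Prolog with delays or with a fair search rule.

Theorem 5.2 assumes declarative correctness. For flat programs that depend on red cuts we prove only the necessary conditions of Section 4.

The programs constructed in the proofs establish existence. They are not meant to be efficient.

## 6 Examples

The first two examples concern familiar predicates, and the third applies Theorem 5.5. The last one shows that the itineraries of Theorem 5.2 cannot be replaced by traps. Throughout, the alphabet contains the symbols used in the example, and a constant other than $[\,]$.

**Example 6.1.** Take the specification of list concatenation from [Dra17], for both completeness and correctness:
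$$S=\{\,app(l_1,l_2,l_3)\mid l_1,l_2,l_3\text{ are ground lists, and } l_3 \text{ is the concatenation of } l_1,l_2\,\}.$$
If all ground instances of a term are lists, then the term is itself a list, of a fixed length. So an admissible atom fixes the lengths of its arguments.

Let $a,b$ be ground lists, and let $F$ be a finite set of admissible atoms. Choose ground lists $a',b'$ longer than all the arguments of the atoms in $F$. Then the assumption of Corollary 4.4 holds. Hence no flat generator for $S$ terminates for $app(a,b,Z)$, even when $a=b=[\,]$.

The standard append program is complete w.r.t. $S$ for $app(X,Y,Z)$, and it terminates for all the queries $app(a,b,Z)$. It escapes the argument through answers like $app([\,],L,L)$, which are not admissible. So a flat program with these two properties *must* have answers with instances outside $S$. With nested cuts, $S$ can be implemented exactly, with termination for all these queries, by Theorem 5.3.

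**Example 6.2.** For multiplication, even ill-typed answers do not help. Represent numbers either in unary, as $s^n(0)$, or in binary. A binary numeral is a list of the constants 0 and 1, least significant first, that is empty or ends with 1. We identify numerals with their values.

Let $S_{compl}$ consist of the atoms $mul(x,y,xy)$. Let $S_{corr}$ be as liberal as possible: it contains all ground $mul$-atoms except those $mul(x,y,z)$ in which $x,y,z$ are numerals and $z\neq xy$.

We show that an admissible atom $A$ has only finitely many instances $A\sigma=mul(x,y,xy)$ with $x,y$ odd and at least 3. In such an instance, each variable of $A$ is bound to a constant or to a positive numeral. It suffices to exclude the second case.

Assume that a variable $V$ is bound to a positive numeral. Then $V$ occurs in $A$ only as the tail of some arguments. Increase the value of this numeral by $d\geq0$. The arguments remain numerals, with values
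$$x+\lambda_1d,\qquad y+\lambda_2d,\qquad xy+\lambda_3d.$$
Here each $\lambda_i$ is 0 or a power of two (possibly $2^0$), and not all of them are 0. Since $A$ is admissible, $(x+\lambda_1d)(y+\lambda_2d)=xy+\lambda_3d$ for all $d$. So $\lambda_1\lambda_2=0$ and $\lambda_3=\lambda_1y+\lambda_2x$. Hence exactly one of $\lambda_1,\lambda_2$ is positive, and $\lambda_3$ is a positive multiple of $x$ or of $y$. This is impossible for a power of two.

Now Corollary 4.4 applies with $a=b=3$, and with $a'=b'$ a sufficiently large odd number. Thus *no flat program both generates the multiplication table for $mul(X,Y,Z)$, without wrong products, and terminates for $mul(3,3,Z)$.* Such a generator may well find $Z=9$, but its search for all answers never ends. By Theorem 5.3, a program with two cuts generates the table and terminates for $mul(x,y,Z)$ for all numerals $x,y$.

**Example 6.3.** Consider generate-and-test tasks for some data types, assuming in each case that some function symbol is unused.

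For unary numerals, the live paths are the prefixes of $(p,1)(s,1)(s,1)\cdots$. For lists of bits, they all run along the tail of the list. So no cut is needed.

For the pairs $p(s^m(0),s^n(0))$, both $(p,1)$ and $(p,2)$ are live. For lists of numerals, the paths to the head and to the tail are both live. For binary trees, so are the paths to the two subtrees of the root. These three tasks are solvable, but only with nested cuts.

**Example 6.4.** Let $a,b$ be unary function symbols. For a word $w$ over $\{a,b\}$, let $w(t)$ denote the term obtained by applying its letters to $t$, with the first letter outermost. Let $x_0,x_1,\ldots$ be a computable sequence of words with $|x_n|=n$, converging letter by letter to an infinite word $x$. Consider the generate-and-test task for the decidable set
$$S=\{\,p(x_n([\,]))\mid n\geq0\,\}.$$
The admissible atoms are the elements of $S$. The traps are the atoms $p(w(X))$ with $w$ a prefix of $x$. So each ground query is incompatible with some trap.

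*Traps need not be computable.* Let the $i$-th letter of $x_n$ be $b$ iff the $i$-th Turing machine halts within $n$ steps. No algorithm produces traps excluding all ground queries, as it would compute $x$. However, among the words $x_n$ with $n\geq m$, the prefix of length $m$ changes at most $m$ times. List $S$ in the order of $n$. For each $m$ we obtain an itinerary by taking the first $m$ listed atoms, marked, followed by $m+1$ copies of the list of all $p(w(X))$ with $|w|=m$. Each ground query is avoided for some $m$. So the task has a cut-free solution.

*Existence of traps is not sufficient.* Return to an arbitrary sequence $x_n$, and assume that condition (iii) of Theorem 5.2 holds. Given $m$, find an itinerary $I_w$ avoiding $p(w([\,]))$ for each word $w$ with $|w|<m$.

Consider two listed words of length at least $m$ whose longest common prefix $w$ is shorter than $m$. An atom generalizing both corresponding atoms is not ground, and is compatible with $p(w([\,]))$. So it is neither a marked nor an unmarked entry of $I_w$. Hence, among the listed words of length at least $m$, each change of the prefix of length $m$ advances one of the itineraries $I_w$. The number of changes is thus bounded by a computable function of $m$. The final value of this prefix is a prefix of $x$, as infinitely many words are listed.

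So $x$ has a computable approximation with a computable bound on the number of changes of each letter. Such words are called $\omega$-c.e. There are limit computable words that are not $\omega$-c.e. [Nie09, Section 1.4]. For these the task has no flat solution.

## 7 Conclusion

For the tasks considered here, there are exactly two levels of expressive power. Cut-free and flat programs need the answers to be listable along computably given itineraries. Programs with two nested cuts are limited only by computability. The two levels are separated by relations as common as list concatenation and multiplication. It remains to characterize the tasks that require completeness only for a prescribed set of queries with no most general member.

## A Appendix

The appendix proves Theorems 5.2, 5.3 and 5.5. Both constructions of programs use one interpreter, which we describe first.

**Definition A.1.** A **script** consists of a decidable set of *states*, an initial state $s_0$, and a total computable function assigning to each state a finite list of *instructions*. There are four kinds of instructions, shown below, where $C$ is a $p$-atom and $s'$ is a state.

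The **run tree** for a $p$-atom $Q$ has root $(s_0,Q)$. The children of a node $(s,A)$ are obtained, in order, from those instructions for $s$ that apply:

| instruction | applies if | child |
|---|---|---|
| $emit(C)$ | $A,C$ are compatible | an *answer leaf* $A\wedge C$ |
| $bind(C,s')$ | $A,C$ are compatible | $(s',A\wedge C)$ |
| $yes(C,s')$ | $A,C$ are compatible | $(s',A)$ |
| $no(C,s')$ | $A,C$ are incompatible | $(s',A)$ |

**Lemma A.2.** *For each script there is a program $P$, of depth at most 2 and with two occurrences of !, such that:*

(a) *each $p$-atom of $\mathcal M_P$ is an instance of an atom $C$ such that $emit(C)$ occurs in the script;*

(b) *if the run tree for $Q$ is finite, then $Q$ terminates;*

(c) *each answer leaf that is preceded by only finitely many nodes of the run tree for $Q$ is, up to renaming, an answer of $pruned(T_Q)$.*

*If the script uses only $emit$ and $bind$, then there is a cut-free program with properties (a)–(c).*

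*Proof.* Choose distinct ground terms as tags: `var`, `emit`, `bind`, `yes`, `no`, and a tag `cf` for each function symbol `f`. Code the $j$-th variable ($j\geq 0$) by `[var,N]`, where `N` is the list of $j$ copies of `[]`. Code a term $f(t_1,\ldots,t_n)$ by the list of `cf` and the codes of $t_1,\ldots,t_n$. Code $p(t_1,\ldots,t_k)$ as the term $[t_1,\ldots,t_k]$ is coded. Represent states effectively by ground terms, and instructions by tagged lists. A ground term that represents no state gets the empty list of instructions.

There is a cut-free procedure `step` such that, for each ground $s$, the LD-tree for `step(s,L)` is a single successful branch that binds `L` to the list of instructions for $s$. This is the usual simulation of a deterministic Turing machine. Structural recursion converts $s$ to a list of tags in prefix notation. One clause per transition simulates the machine, with the tape kept as two lists. Recursive descent converts the output back to a term. In each step exactly one clause is applicable.

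The program consists of this procedure and the following clauses. The second clause for `melt` is included once for each function symbol `f`.

```prolog
p(X1,...,Xk) :- run(s0,[X1,...,Xk]).
run(S,X) :- step(S,L), member(I,L), do(I,X).

do([emit,C],X)   :- inst(C,X).
do([bind,C,S],X) :- inst(C,X), run(S,X).

inst(C,X) :- melt(C,V,Y), eq(Y,X).
melt([var,N],V,Y) :- nth(N,V,Y).
melt([cf,C1,...,Cn],V,f(Y1,...,Yn)) :- melt(C1,V,Y1), ..., melt(Cn,V,Yn).
nth([],[Y|V],Y).
nth([[]|N],[Z|V],Y) :- nth(N,V,Y).
member(I,[I|L]).
member(I,[J|L]) :- member(I,L).
eq(X,X).
```

The remaining clauses may be omitted if the script uses only $emit$ and $bind$.

```prolog
do([yes,C,S],X) :- fits(C,X), run(S,X).
do([no,C,S],X)  :- clash(C,X), run(S,X).

clash(C,X) :- inst(C,X), !, fail.
clash(C,X).
fits(C,X) :- clash(C,X), !, fail.
fits(C,X).
```

Give level 1 to `clash`, level 2 to `fits`, `do`, `run` and `p`, and level 0 to the other predicates. This shows that the depth is at most 2.

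Let $c$ be the code of $C$, and let $A=p(\vec t\,)$. The call $melt(c,V,Y)$ with fresh $V,Y$ is deterministic, by recursion on $c$. It binds $Y$ to a fresh variant of the argument list of $C$, using the open list $V$ as a table of variables. Hence $inst(c,[\vec t\,])$ has a finite LD-tree. It fails if $A,C$ are incompatible. Otherwise it succeeds once and instantiates $A$ to $A\wedge C$.

Consequently, under pruning, $clash(c,[\vec t\,])$ succeeds iff $A,C$ are incompatible, and $fits(c,[\vec t\,])$ succeeds iff they are compatible. Both succeed at most once and leave $\vec t$ unchanged up to renaming. Their cuts remove only alternatives created within these calls.

Now consider a node with the query $run(s,[\vec t\,])$. The part of the LD-tree between it and the next such nodes, or leaves, is finite. After pruning, the next such nodes and success leaves correspond, in order, to the children of $(s,p(\vec t\,))$ in the run tree. So the search traverses the run tree in preorder, spending finitely many steps on each node. This gives (b) and (c).

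For (a), note that `step` and `inst` are cut-free. By soundness and completeness of LD-resolution, $step(s,l)\in\mathcal M_P$ iff $l$ is the list of instructions for $s$. Likewise $inst(c,[\vec t\,])\in\mathcal M_P$ iff $p(\vec t\,)\in ground(C)$. A ground proof tree for $p(\vec t\,)$ passes the argument $[\vec t\,]$ unchanged along a chain of `run` and `do` atoms. This chain can end only with the clause for `emit`. ∎

**Proof of Theorem 5.2.** The implication (i) ⇒ (ii) is immediate.

(ii) ⇒ (iii). Let $v_0,v_1,\ldots$ be the visited nodes of $T_G$. Let $A_n=G_{v_n}$ if $v_n$ exists and is a success leaf, and let $A_n$ be blank otherwise. By condition 1 and soundness of resolution, every answer of $T_G$ is admissible, whether or not its leaf is visited. Together with completeness for $G$, this shows that $A_0,A_1,\ldots$ is a listing.

The set of terminating $p$-atoms is c.e. For each such atom $Q$ we can compute a number $h$ greater than the depth of every node of $pruned(T_Q)$. Take the following nodes $u$ of $T_G$:

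- the success leaves of depth less than $h$;
- the nodes of depth $h$ for which $G_u$ is incompatible with $Q$.

There are finitely many of them, and none is a proper ancestor of another. Let $I_Q$ be the sequence of their atoms $G_u$ from left to right, with the atoms of the first kind marked. The marked atoms are admissible, and the unmarked ones are incompatible with $Q$.

Every visited success leaf $v$ of $T_G$ has an ancestor among the chosen nodes. This is clear if its depth is less than $h$. Otherwise let $u$ be its ancestor of depth $h$. Then $u$ is visited in $T_G$ but not in $T_Q$. By Lemma 3.4, $u$ is not a node of $T_Q$. By Lemma 2.1, $G_u$ is incompatible with $Q$, so $u$ is chosen.

The answer at $v$ is an instance of the atom of its chosen ancestor, and leaves are visited from left to right. So $I_Q$ is an itinerary of the listing, and it avoids $Q$. The itineraries $I_Q$ form the required c.e. set.

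(iii) ⇒ (i). *Outline.* At level $m$, the script tries the entries of the $m$-th itinerary in order. This gives termination. It abandons a branch on noticing that the listing has moved on to later entries. This gives completeness.

Add the itinerary consisting of the unmarked atom $G$, so that the given set is not empty. Enumerate the set computably as $I_1,I_2,\ldots$, possibly with repetitions. Let $I_m=C^m_1,\ldots,C^m_{r_m}$.

We follow each itinerary greedily. Put $g_m(-1)=1$. If $A_n$ is blank, put $g_m(n)=g_m(n-1)$. Otherwise let $g_m(n)$ be the least $j\geq g_m(n-1)$ such that $A_n$ is an instance of $C^m_j$. Such a $j$ exists. Indeed, by induction, $g_m(n)\leq i(n)$ whenever $A_n$ is not blank, where $i$ is a map for $I_m$ as in Definition 5.1. The number $g_m(n)$ is computable from $m,n$, and is nondecreasing in $n$. Put
$$\alpha(n)=(g_1(n),\ldots,g_n(n)).$$

The states of the script are the finite sequences of positive integers, and the empty sequence is initial. The instructions for a state $s$ of length $m$ are as follows.

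1. First comes $emit(A_m)$, unless $A_m$ is blank.
2. If $s$ is lexicographically smaller than $\alpha(m)$, the list ends here.
3. Otherwise one instruction follows for each $j=1,\ldots,r_{m+1}$. It is $emit(C^{m+1}_j)$ if this entry is marked, and $bind(C^{m+1}_j,sj)$ if it is not.

Let $P$ be the cut-free program given by Lemma A.2. Only admissible atoms are emitted, so condition 1 of Definition 4.1 holds.

Let $Q\in term$ be avoided by $I_m$. All atoms in the run tree for $Q$ are instances of $Q$. So no $bind$ instruction leading to a state of length $m$ applies. Thus the run tree is finite, and condition 3 holds.

For condition 2, let $Q$ be any $p$-atom and let $H\in S_{compl}\cap ground(Q)$. Choose $n$ with $H\in ground(A_n)$. Write $\alpha(n)=(j_1,\ldots,j_n)$, and put $s_m=(j_1,\ldots,j_m)$ for $0\leq m\leq n$. Then $H$ is an instance of $C^m_{j_m}$ for $1\leq m\leq n$. Also $s_m\geq\alpha(m)$ in every coordinate, since each $g_l$ is nondecreasing. So the list for $s_m$ does not end at step 2.

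In the run tree for $Q$, follow the choices $j_1,j_2,\ldots$ from the root. Each chosen instruction applies, because $H$ remains an instance of the current atom. Either we meet a marked entry, or we reach the state $s_n$ and take its first instruction $emit(A_n)$. In both cases we arrive at an answer leaf $z$ having $H$ as an instance.

It remains to show that only finitely many nodes precede $z$. Consider a node $(s,A)$ left of $z$. Its state $s$ begins with $(j_1,\ldots,j_{m-1},j)$, for some $m\leq n$ and $j<j_m$. If $s$ has length at least $n$, then its prefix of length $n$ is lexicographically smaller than $\alpha(n)$. The list for this prefix contains no $bind$ instruction. So $s$ has length at most $n$. The run tree is finitely branching, hence only finitely many nodes precede $z$. By Lemma A.2(c), $H$ is an instance of an answer of $pruned(T_Q)$. ∎

The proof of Theorem 5.3 uses the fact that tests which do not bind the query can identify it.

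**Lemma A.3.** *There is an algorithm that determines any $p$-atom $Q$, up to renaming, by asking finitely many questions of the form "is $Q$ compatible with $C$?".*

*Proof.* We explore $Q$ from the root. Suppose that the symbols on the way to a position $\pi$ of $Q$ are known. For each function symbol $f$, ask about the most general atom that has these symbols and has $f$ at $\pi$. If $Q$ has a variable at $\pi$, all the replies are positive. Otherwise exactly one reply is positive, and it identifies the symbol at $\pi$. There are at least two function symbols, so the cases are distinguished.

After finitely many questions we know the atom $L$ obtained from $Q$ by replacing all occurrences of variables by distinct variables. For each two variables of $L$, ask about $L$ with one of them replaced by $[\,]$ and the other by $[Y|Z]$, where $Y,Z$ are fresh. The reply is negative iff $Q$ has the same variable at the two positions. ∎

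We let the algorithm stop without a result if the replies are inconsistent. Its next action is then computable from any finite sequence of replies.

**Proof of Theorem 5.3.** The implication (i) ⇒ (ii) is immediate.

(ii) ⇒ (iii). Obtain a listing from $pruned(T_G)$, as in the previous proof. Let $W$ consist of the pairs $(Q,F)$ where $Q$ is a terminating $p$-atom and $F$ is the set of answers of $pruned(T_Q)$. This set is c.e., and it has the required properties by conditions 1–3.

(iii) ⇒ (i). We define a script with two kinds of states. A state of the first kind is a finite sequence $\rho$ of replies, and the empty sequence is initial.

- If after the replies $\rho$ the algorithm of Lemma A.3 asks about $C$, the instructions are $yes(C,\rho\cdot\text{yes})$ and $no(C,\rho\cdot\text{no})$.
- If it stops with a result $Q'$, the only instruction is $bind(G,(Q',0))$.
- Otherwise there are no instructions.

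A state of the second kind is a pair $(Q',n)$. To obtain its instructions, run the enumeration of $W$ for $n$ steps.

- If a pair $(Q'',F)$ with $Q''$ a variant of $Q'$ has appeared, take the first such pair. The instructions are $emit(C)$ for all $C\in F$.
- Otherwise the instructions are $emit(A_n)$, unless $A_n$ is blank, followed by $bind(G,(Q',n+1))$.

Let $P$ be the program given by Lemma A.2. Only admissible atoms are emitted, so condition 1 holds.

The run tree for a $p$-atom $Q$ begins with a single finite path. It leads to the state $(Q',0)$, where $Q'$ is a variant of $Q$, and the current atom is still $Q$ up to renaming.

If $W$ contains a pair for a variant of $Q$, then the run tree is finite. Each atom of $S_{compl}\cap ground(Q)$ is then an instance of an answer leaf obtained from $F$. This case includes all $Q\in term$.

Otherwise the tree passes through all the states $(Q',n)$. For each $A_n$ compatible with $Q$, the answer leaf $Q\wedge A_n$ is preceded by only finitely many nodes.

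So conditions 2 and 3 follow from Lemma A.2(b) and (c). ∎

**Proof of Theorem 5.5.** If $S$ is finite, then no path is live, and the program with the atoms of $S$ as facts is a solution. So assume that $S$ is infinite. A non-ground atom has an instance containing the symbol that does not occur in $S$. Hence the admissible atoms are exactly the elements of $S$. Thus a trap has all but finitely many atoms of $S$ as instances. For an infinite path $\beta$, let $\beta|n$ denote its prefix of length $n$.

*Necessity.* Suppose that there is a flat solution, and take the traps $B_0,B_1,\ldots$ of Proposition 4.3. Their depths are unbounded. Otherwise the sequence would be eventually constant up to renaming, and some ground atom would be compatible with every $B_n$. By König's lemma there is an infinite path $\beta$ such that each $\beta|n$ is followed by one of these traps. So each $\beta|n$ is followed by all but finitely many atoms of $S$.

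We show that every live path $\pi$ is a prefix of $\beta$. In accepting runs, infinitely many of the trees occurring at the end of $\pi$ receive the same state. So there is an atom $H\in S$ following $\pi$ such that infinitely many replacements of the tree at the end of $\pi$ give atoms of $S$. Choose $n$ greater than the length of $\pi$, and so large that $H$ does not follow $\beta|n$.

Assume that $\pi$ is not a prefix of $\beta$, and consider the first pair in which they differ. If the symbols differ, no atom following $\pi$ follows $\beta|n$. If only the argument positions differ, then the replacements do not affect any position along $\beta$. In both cases infinitely many atoms of $S$ do not follow $\beta|n$, a contradiction.

*Decidability.* Remove the states of the automaton that occur in no accepting run. Call a state *large* if it accepts infinitely many trees. Removing states and finding the large ones are standard polynomial time computations [CDG+07].

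Form a word automaton on the large states. Its initial states are the large states allowed at the root. For each rule $q\to f(q_1,\ldots,q_m)$ and each large $q_i$, it has a transition from $q$ to $q_i$ labelled $(f,i)$. A path is live iff it labels a run of this automaton from an initial state.

Hence there are two live paths, neither a prefix of the other, iff some two states (possibly equal) are reachable by the same word and have outgoing transitions with different labels. This is a reachability question in the product of the word automaton with itself.

*Sufficiency.* Prefixes of live paths are live. Each live path has a live extension by one pair. Indeed, infinitely many of the trees at its end have the same root symbol, and some argument of these takes infinitely many values. So, under the condition of the theorem, the live paths are exactly the finite prefixes of one infinite path $\beta$. This path is computable, because liveness is decidable.

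For $n\geq1$, let $B_n$ be the most general atom following $\beta|n$, and let $E_n=S\setminus ground(B_n)$. We claim that $E_n$ is finite. An atom of $E_n$ follows $\beta|j$ but not $\beta|(j+1)$, for some $j<n$. It is determined by $j$, by its symbol at the end of $\beta|j$, by the arguments of this symbol, and by the trees branching off from $\beta|j$. Each of these arguments and trees lies at the end of a path that the atom follows and that is not a prefix of $\beta$. Such a path is not live, so it admits only finitely many values. This proves the claim.

The atom $B_n$ has no repeated variables. So an automaton for $E_n$ can be computed from $n$, and hence so can the finite set $E_n$ itself. We have $E_1\subseteq E_2\subseteq\cdots$, and the union of these sets is $S$.

List the elements of $E_1$, then those of $E_2\setminus E_1$, and so on. For each $n$, take the elements of $E_n$ in the order of listing, marked, followed by $B_n$, unmarked. This is an itinerary, and it avoids every ground atom that does not follow $\beta|n$. So each ground query is avoided for some $n$. By Theorem 5.2, the task has a cut-free solution. ∎
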